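# Sharing Time Slots Fairly: A Polynomial-Time (1/2 − δ)-Approximation for Additive Non-Increasing Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arbitrary number of agents share a machine that processes equal-length jobs in an explicitly given list of time slots. The utility of a job is non-negative and non-increasing in its completion time, and each agent collects the sum over its jobs. We want to maximize the minimum utility of an agent.

When the supply of jobs is unlimited, this is the Santa Claus problem with additive valuations that share one ranking of the goods. For every fixed $\delta>0$ we give a deterministic polynomial-time algorithm with ratio $1/2-\delta$, although the configuration LP has an unbounded gap on these instances. If each agent has at most $c$ job types in limited supply, we obtain the ratio $(1-\delta)/(c+2)$. The main tool is an ascending auction that computes a polynomial list of machine-time reservations, one of which is as early as that of a suitable unknown schedule.

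## 1 Introduction

Multi-agent scheduling studies how a machine should be shared among parties who own different jobs (Baker and Smith, 2003; Agnetis et al., 2004). Nicosia, Pacifici and Pferschy (2026) recently considered agents whose utilities decrease with completion time, and asked for a schedule that maximizes the minimum utility. Their agents own one job each, and the basic problem is solved by a greedy rule in the style of Lawler (1973).

In the applications they describe, such as products whose price decays quickly, an agent typically needs the machine more than once. It may then be content with one early slot, with a few later ones, or with many very late ones. The scheduler must decide which agents to compensate with quantity. Each such decision takes slots from other agents, who must be compensated in turn.

This paper studies that problem for jobs of equal length. Its core is *max-min allocation*, also called the *Santa Claus problem*, in which the goods are time slots. All agents prefer earlier slots, but their values are otherwise unrelated. For arbitrary additive valuations no constant ratio is known in polynomial time. We show that agreement on the ranking is enough to obtain one. The contributions are the following.

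- With unlimited supply, we give a deterministic polynomial-time $(1/2-\delta)$-approximation for every fixed $\delta>0$. More generally, any attainable vector of utility targets can be met within this factor for all agents at once.
- With at most $c$ limited job types per agent, the ratio is $(1-\delta)/(c+2)$. In particular it is $1/3-\delta$ when each agent has one utility function and a prescribed number of jobs.
- We prove a general enumeration result for packing polytopes with a substitutes property. With a little slack, $2^{O(r)}$ computable choices of $r$ deadlines dominate all feasible choices.

Section 3 gives the precise statements, records some limits on what can be achieved, and outlines the paper.

## 2 Related literature

We review fair scheduling first, then max-min allocation, and finally the sources of our techniques.

Fairness among agents with several jobs has often been studied for two agents, for example by Agnetis et al. (2019). With an arbitrary number of agents, meeting individual bounds on the weighted number of late jobs is strongly NP-complete (Cheng et al., 2006).

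For general additive max-min allocation with $n$ agents, Chakrabarty et al. (2009) obtain the ratio $n^{-\delta}$, up to logarithmic factors, in polynomial time. They obtain an inverse polylogarithmic ratio in quasi-polynomial time. Ratios above $1/2$ are NP-hard (Bezáková and Dani, 2005). Recent preprints give a constant ratio in quasi-polynomial time for an arborescence special case (arXiv:2612.27203) and study barriers for the general problem (arXiv:2612.30711).

Constant ratios are known when the agents who want a good agree on its value (see Bansal and Sviridenko, 2006; Davies et al., 2020). Approximation schemes exist for identical valuations (Woeginger, 1997) and for common values with certain interval restrictions (Khodamoradi et al., 2013). None of these cases contains ours.

Instances with a common ranking are usually called *ordered*. They are the worst case for maximin shares (Bouveret and Lemaître, 2016; Barman and Krishnamurthy, 2017), and Aggarwal et al. (2026) study Nash welfare for ordered lexicographic valuations. We know of no earlier polynomial-time constant-factor algorithm for the max-min objective on ordered additive instances.

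We use the rounding of Shmoys and Tardos (1993) and the color coding of Alon et al. (1995). The principle that ascending prices for substitutes stay below equilibrium prices goes back to Kelso and Crawford (1982), and our lattice argument follows Topkis (1978). Perturbed or random incomes were used to regularize ordinal demand by Budish (2011) and by Song, Nguyen and Lin (2025). Here these ideas serve to shorten an enumeration.

## 3 Problem statement

A machine offers unit slots $[m]=\{1,\dots,m\}$. Each agent owns some job types. Type $j$ has a supply $n_j\in\{1,2,\dots\}\cup\{\infty\}$ and rational utilities
$$u_j(1)\ge u_j(2)\ge\dots\ge u_j(m)\ge0,$$
which are listed in the input. The type is *limited* if $n_j<\infty$.

A schedule places at most one job in each slot and respects the supplies. Jobs left out earn nothing. The utility of an agent is the sum over its scheduled jobs, and $u_F$ denotes the largest attainable minimum utility.

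With unlimited supply, agent $a$ fills slot $t$ with its best type. It therefore has an additive valuation with non-increasing slot values $v_a(t)=\max_j u_j(t)$, the maximum being over its own types. This is exactly the ordered Santa Claus problem.

Only the order of the slots matters. Equal-length jobs on uniform parallel machines are thus covered as well, by sorting the available slots by completion time.

### 3.1 Two obstacles

Some restriction on the processing times is necessary.

**Observation 1.** *With arbitrary processing times and two jobs per agent, deciding whether $u_F>0$ is NP-hard.*

*Proof.* Take a PARTITION instance with numbers $w_a$ summing to $2B$. Agent $a$ has a job of length $w_a$ due at $B$ and a job of length $2w_a$ due at $3B$. Each is worth 1 if on time and 0 otherwise. Serving a set $S$ of agents by their first jobs and the others by their second jobs is possible exactly when $w(S)\le B$ and $4B-w(S)\le3B$, that is, when $w(S)=B$. ∎

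The usual relaxation is also too weak. The *configuration LP* asks for a distribution over sufficiently valuable bundles for each agent, such that every slot is used at most once in expectation.

**Observation 2.** *With unlimited supply, the configuration LP has gap $\Omega(\log m)$.*

*Proof.* Take $r-1$ top slots, followed by zones $i=1,\dots,r$ of $M_i=2^ir^2$ slots. Agent $i\in[r]$ values top slots at 1, slots in zones $1,\dots,i$ at $1/M_i$, and later slots at 0. Zone $i$ also has $(1-1/r)M_i$ filler agents, with value 1 up to the end of that zone and 0 afterwards.

The LP reaches value 1. Agent $i$ takes each top slot, or its whole zone, with probability $1/r$ each, and the fillers share the remainder.

In a schedule, some agent $i\in[r]$ gets no top slot. If all fillers have positive utility, this agent receives at most $r-1+\sum_{j\le i}M_j/r\le3M_i/r$ useful slots. Hence $u_F\le3/r$. ∎

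### 3.2 Summary of contributions

**Theorem 3.** *Fix $\delta>0$. There is a deterministic polynomial-time algorithm that, given an instance with unlimited supply and targets $\tau_a\ge0$ met by some schedule, finds a schedule in which every agent $a$ has utility at least $(1/2-\delta)\tau_a$. In particular, a schedule of minimum utility at least $(1/2-\delta)u_F$ can be found in polynomial time.*

**Theorem 4.** *If every agent has at most $c$ limited types, both statements hold with the factor $(1-\delta)/(c+2)$.*

A short reduction, given in the Appendix, excludes an approximation scheme.

**Theorem 5.** *Achieving a ratio above $2/3$ is NP-hard, even with unlimited supply and utilities in $\{0,1,2,3\}$.*

Section 4 derives a structured benchmark from a schedule that meets the targets. Section 5 presents the auction. Section 6 proves Theorem 3: it reserves machine time, serves all but $O(\log m)$ agents by LP rounding, and then serves the rest by color coding. Section 7 treats limited supply.

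## 4 Structure of a fair schedule

In Sections 4–6 the supply is unlimited. We discard agents with target 0 and scale the other targets to 1. Fix an integer $q\ge\max\{2,1/\delta\}$. Constants in $O(\cdot)$ may depend on $q$. We use the following parameters.

| Symbol | Value | Role |
|---|---|---|
| $\alpha$ | $\frac12(1-1/q)$ | utility to be guaranteed |
| $\varepsilon$ | $1/(100q)$ | internal accuracy |
| $\lambda$ | $\lceil\log_2 2m\rceil$ | start of the middle levels |
| $L$ | $\lambda/\varepsilon$ | bound on the number of levels |
| $k$ | $2L/\varepsilon^2$ | bound on the number of exceptional agents |
| $\Lambda$ | $5k/\varepsilon^2$ | start of the late levels |

The last four are integers of order $O(\log m)$.

### 4.1 Requests and plans

A *request* with deadline $t$ asks for one slot no later than $t$. A *block* $(M,t)$ consists of $M$ such requests. The *load* at $t$ of a multiset of requests is the number of them with deadline at most $t$. The multiset is *feasible* if its load at every $t$ is at most $t$. In that case the earliest-deadline rule serves all its requests.

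A *plan* gives each agent a multiset of requests. A request with deadline $t$ is worth $v_a(t)$ to agent $a$, and $a$ is *satisfied* if its requests are worth at least $\alpha$ in total. It suffices to find a feasible plan that satisfies everyone.

If $v_a(t)>0$, put $M_a(t)=\lceil\alpha/v_a(t)\rceil$, so that the block $(M_a(t),t)$ satisfies $a$. Let $d_a$ be the last slot with $v_a(d_a)\ge\alpha$, if there is one. An agent served by one request with deadline $d_a$ is called a *single*.

We use the following form of a standard rounding result.

**Lemma 6** (Shmoys and Tardos, 1993). *Let $x_{ao}\ge0$ satisfy $\sum_o x_{ao}=1$ for every agent $a$, and let each option $o$ carry a linear order of the agents. In polynomial time one can assign every agent to an option with $x_{ao}>0$ so that, for each $o$ and each initial segment $I$ of its order, at most $\lceil\sum_{a\in I}x_{ao}\rceil$ agents of $I$ are assigned to $o$.*

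Suppose the order of $o$ is by non-increasing weights $\omega_{ao}\ge0$. After removing the first assigned agent, every initial segment contains no more assigned agents than its fractional mass. The remaining weight is then at most $\sum_a\omega_{ao}x_{ao}$.

### 4.2 A benchmark plan

Define $\rho_1=1$, $g_i=\lceil\varepsilon\rho_i\rceil$ and $\rho_{i+1}=\rho_i+g_i$. Then
$$g_1+\dots+g_i=\rho_{i+1}-1\le(1+\varepsilon)\rho_i. \tag{1}$$
Level $i$ is *early* if $\rho_i<\lambda$, *late* if $\rho_i\ge\Lambda$, and *middle* otherwise. There are $O(1)$ middle levels. A block is *long* if it has more than $1/\varepsilon$ requests.

**Lemma 7.** *If the targets are attainable, there are slots $t_1<\dots<t_h$ with $h\le L$, and a plan satisfying all agents, in which each agent is a single, regular or exceptional, and the following hold.*

*(a) A regular agent has one block $(M_a(t_i),t_i)$, at a middle or late level $i$.*

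*(b) There are at most $k$ exceptional agents. Their deadlines are among the $t_i$, and at most $k$ of their requests are at early levels.*

*(c) Let $W_i$ count the requests of regular and exceptional agents with deadline $t_i$, where long blocks of regular agents count twice. Then $W_i\le2g_i$ and $W_1+\dots+W_i\le(1-90\varepsilon)\rho_i$.*

*(d) The load of the singles at $t$ is at most $t$, and at most $t-\rho_i$ if $t\ge t_i$.*

By (c) and (d) this plan is feasible. We call it the *benchmark*.

*Proof.* Take disjoint sets of slots $O_a$ with $v_a(O_a)\ge1$, and delete slots worth 0 to their owners. Make $a$ a single if $O_a$ contains a slot worth at least $\alpha$.

List the slots of all other agents in increasing order. Level $i$ consists of those with ranks $\rho_i,\dots,\rho_{i+1}-1$, where the last level may be incomplete. Let $t_i$ be its first slot. This gives (d), and $(1+\varepsilon)^{h-1}\le\rho_h\le m$ gives $h\le L$.

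A listed slot $z\in O_a$ has $v_a(z)<\alpha$, so
$$v_a(z)(M_a(z)-1)<\alpha,\qquad v_a(z)M_a(z)<2\alpha<1. \tag{2}$$
If $z$ lies in level $i$, call it *heavy* when $M_a(z)>\varepsilon g_i$. By (2), it is then worth less than $1/(\varepsilon g_i)$. All heavy slots together are thus worth at most $L/\varepsilon$ to their owners.

Declare a non-single agent exceptional if its heavy slots are worth more than $\varepsilon$, or if it owns a slot in an early level. There are fewer than $2\lambda$ early slots, so at most $L/\varepsilon^2+2\lambda\le k$ agents are exceptional. The remaining non-single agents are regular.

*Exceptional agents.* Delete the slots in positions $1,q+1,2q+1,\dots$ of $O_a$. The first deletion leaves value more than $1/2$. Since values are non-increasing, the other deletions remove at most a fraction $1/q$ of the rest. The agent therefore remains satisfied, and it keeps at most a fraction $1-1/q$ of every initial part of $O_a$. Replace each kept slot of level $i$ by a request with deadline $t_i$. This proves (b).

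*Regular agents.* Distribute one unit of mass over the non-heavy slots of $a$ in proportion to their values. Slot $z$ receives at most $v_a(z)/(1-\varepsilon)$. Let $x_{ai}$ be the mass in level $i$. When $x_{ai}>0$, let $\omega_{ai}$ be $M_a(t_i)$, doubled if that block is long.

For a non-heavy $z\in O_a$ in level $i$ we have $M_a(t_i)\le M_a(z)\le\varepsilon g_i$, so $\omega_{ai}\le2\varepsilon g_i$. Moreover
$$v_a(z)\,\omega_{ai}\le2\alpha(1+\varepsilon).$$
For a block that is not long, this is the second part of (2). For a long block it follows from the first part, since $M\le(1+\varepsilon)(M-1)$ for integers $M>1/\varepsilon$. Each slot thus contributes fractional weight at most $2\alpha(1+\varepsilon)/(1-\varepsilon)\le1-97\varepsilon$.

Round with Lemma 6, ordering by non-increasing weight. The weight at level $i$ exceeds its fractional weight by at most $2\varepsilon g_i$. Adding the exceptional requests gives $W_i\le2g_i$ and
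$$W_1+\dots+W_i\le(1-95\varepsilon)(g_1+\dots+g_i).$$
Now (1) yields (c). ∎

## 5 Reserving time by an ascending auction

Trying all values of $t_1,\dots,t_h$ would take quasi-polynomial time. This section shows how to obtain sufficiently early deadlines by guessing only $O(1)$ bits for each of them.

Write $e_t$ for the unit vectors, and $\vee,\wedge$ for coordinatewise maximum and minimum. A non-empty polytope $\mathcal W\subseteq\mathbb R^m_{\ge0}$ is *admissible* if it has two properties:

1. If $w\in\mathcal W$ and $w'\ge0$ has prefix sums at most those of $w$, then $w'\in\mathcal W$.
2. The function $\varphi(\nu)=\max_{w\in\mathcal W}\nu\cdot w$ satisfies
$$\varphi(\nu\vee\nu')+\varphi(\nu\wedge\nu')\le\varphi(\nu)+\varphi(\nu')\qquad\text{for all }\nu,\nu'\ge0. \tag{3}$$

**Theorem 8.** *Let $\mathcal W$ be an admissible polytope, given as a projection of an explicit linear system, and let $B_1,\dots,B_r$ be positive integers. One can compute a list of $2^{O(r)}$ vectors $\theta\in[m]^r$ with $\sum_iB_ie_{\theta_i}\in\mathcal W$ such that, whenever*
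$$(1+6\varepsilon)\sum_iB_ie_{\theta^*_i}\in\mathcal W, \tag{4}$$
*some listed vector satisfies $\theta\le\theta^*$. For fixed $\varepsilon$, the time is $2^{O(r)}$ times a polynomial in $\sum_iB_i$ and the size of the system.*

*Proof.* Assume $r\ge1$ and put
$$\Sigma=3r/\varepsilon^3,\qquad \Pi=2\Sigma+1,\qquad \eta=\frac1{m\Pi},\qquad \Delta=\frac{\eta}{\sum_iB_i^2}.$$
We run one auction for each integer vector of *incomes* $\sigma_i\ge\varepsilon^{-2}$ with $\sum_i\sigma_i\le\Sigma$. There are at most $2^\Sigma$ such vectors.

*Demand.* For prices $\pi\in\mathbb R^m_{\ge0}$, let $F(\pi,x)=e_t$ for the first $t$ with $\pi_t\le x$. If there is no such $t$, let $F(\pi,x)=0$. Buyer $i$ draws a budget uniformly from $[\sigma_i,(1+\varepsilon)\sigma_i]$ and buys $B_i$ units at the earliest affordable time. The expected total demand is
$$w(\pi)=\sum_i\frac{B_i}{\varepsilon\sigma_i}\int_{\sigma_i}^{(1+\varepsilon)\sigma_i}F(\pi,y/B_i)\,dy .$$
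Coordinate $t$ of the $i$-th integral is the length of
$$[\sigma_i,(1+\varepsilon)\sigma_i]\cap\big[B_i\pi_t,\;B_i\min_{t'<t}\pi_{t'}\big),$$
where the empty minimum is $\infty$. Hence $w_t$ is non-decreasing in every price other than $\pi_t$. It is Lipschitz in $\pi_t$ with constant at most $\sum_iB_i^2$.

*The auction.* Start with $\pi=0$. While $w=w(\pi)$ is not in $\mathcal W$, do the following.

1. Maximize $\beta$ subject to $w'\in\mathcal W$ and $w'_t\ge\beta w_t$ for all $t$ with $w_t>0$. The optimum satisfies $0\le\beta<1$. By LP duality, the multipliers of these inequalities form a non-zero vector $\nu\ge0$, supported where $w_t>0$, with $\varphi(\nu)=\beta\,\nu\cdot w$.
2. Scale $\nu$ so that $\nu_t\le\pi_t+\Delta$ for all $t$, with equality for some $t$. Raise one such price $\pi_t$ by $\Delta$.

If $w_t>0$, then $\pi_t\le2\Sigma$. So both $\pi$ and the scaled $\nu$ stay in $[0,\Pi]^m$, and there are at most $m\Pi/\Delta$ iterations.

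On termination, let $\theta_i$ be the first $t$ with $B_i\pi_t\le\sigma_i$, and list $\theta$ if all its entries exist. The whole demand $B_i$ of buyer $i$ then lies at times up to $\theta_i$. By property 1, $\sum_iB_ie_{\theta_i}\in\mathcal W$.

*Suitable incomes exist.* Let $\theta^*$ satisfy (4). For the analysis, consider a slightly larger market in which the incomes depend on the prices:
$$\bar\sigma_i(\pi)=\varepsilon^{-2}+B_i\pi_{\theta_i^*},\qquad
\bar w(\pi)=\eta\mathbf 1+\sum_i\frac{B_i}{\varepsilon\bar\sigma_i}\int_{\bar\sigma_i}^{(1+\varepsilon+2\varepsilon^2)\bar\sigma_i}F(\pi,y/B_i)\,dy .$$
The map $\bar w$ is continuous, and $\varphi$ is convex and continuous. Therefore the correspondence
$$\pi\longmapsto\arg\max_{\nu\in[0,\Pi]^m}\ \{\nu\cdot\bar w(\pi)-\varphi(\nu)\} \tag{5}$$
on $[0,\Pi]^m$ has non-empty convex values and a closed graph. By Kakutani's theorem it has a fixed point $\bar\pi$. From now on $\bar w$ and $\bar\sigma_i$ are evaluated at $\bar\pi$.

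Comparing $\bar\pi$ with $\nu=0$ in (5) gives $\varphi(\bar\pi)\le\bar\pi\cdot\bar w$. In the larger market buyer $i$ spends at most $(1+2\varepsilon)^2\bar\sigma_i\le(1+5\varepsilon)\bar\sigma_i$, and the term $\eta\mathbf 1$ costs at most 1. With $X=\sum_iB_i\bar\pi_{\theta^*_i}$, condition (4) yields
$$(1+6\varepsilon)X\le\varphi(\bar\pi)\le1+(1+5\varepsilon)(r/\varepsilon^2+X).$$
Thus $X\le2r/\varepsilon^3$. The incomes $\sigma_i=\lceil\bar\sigma_i\rceil$ sum to at most $\Sigma$, so the algorithm tries them.

Since $\bar\sigma_i\le\sigma_i\le(1+\varepsilon^2)\bar\sigma_i$, each integral in $w(\bar\pi)$ has a smaller range and no larger a coefficient than its counterpart in $\bar w$. Hence
$$w(\bar\pi)+\eta\mathbf 1\le\bar w. \tag{6}$$

*With these incomes, the auction keeps $\pi\le\bar\pi$.* Suppose this holds at the start of an iteration. Let $\nu$ be the scaled vector, and put
$$\xi=(\nu\vee\bar\pi)-\bar\pi=\nu-(\nu\wedge\bar\pi)\ge0 .$$
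We use, in turn, the optimality of $\bar\pi$ in (5), inequality (3), and the facts $\varphi(\nu)=\beta\,\nu\cdot w$ and $\beta w\in\mathcal W$. They give
$$\xi\cdot\bar w\le\varphi(\nu\vee\bar\pi)-\varphi(\bar\pi)\le\varphi(\nu)-\varphi(\nu\wedge\bar\pi)\le\beta\,\xi\cdot w. \tag{7}$$
If $\xi_t>0$, then $\bar\pi_t<\nu_t\le\pi_t+\Delta$. The monotonicity and Lipschitz properties of $w_t$, together with (6), imply
$$w_t(\pi)\le w_t(\bar\pi)+\eta\le\bar w_t .$$
So (7) gives $\xi\cdot\bar w\le\beta\,\xi\cdot\bar w$. As $\beta<1$ and $\bar w$ is strictly positive, $\xi=0$. Thus $\nu\le\bar\pi$. The raised price equals $\nu_t$, so the invariant is preserved.

At termination, $B_i\pi_{\theta_i^*}\le B_i\bar\pi_{\theta_i^*}\le\sigma_i$ for every $i$. Hence $\theta_i$ exists and $\theta_i\le\theta_i^*$. ∎

The fixed point serves only to show that one of the auctions succeeds. It is never computed.

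## 6 Fair schedules with unlimited supply

To *guess* a quantity means to try all its possible values. A run is abandoned if one of its steps fails, and its final plan is checked directly. We analyze the run in which all guesses are correct.

### 6.1 Computing a reserve

Let $t^*=t_i-1$ for the first late level $i\le h$, or $t^*=m$ if there is none. Let $\mathcal M$ be the multiset of benchmark requests of regular and exceptional agents at middle levels. By Lemma 7(c), $|\mathcal M|\le\Lambda$. The blocks of regular agents in $\mathcal M$ are called *tokens*.

We guess $h$, $t^*$, the deadlines of the middle levels, $\mathcal M$, and the sizes of the tokens at each middle level. We do not guess their owners. There are $m^{O(1)}2^{O(\Lambda)}=m^{O(1)}$ possibilities.

For a late level $i$, let $b_i\le2g_i$ count the benchmark requests with deadline $t_i$ that belong to exceptional agents or to long blocks of regular agents. Put $\gamma_i=\lceil\varepsilon g_i\rceil$, so that
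$$5k\le\gamma_i\le2\varepsilon g_i .$$
Let $B_i$ be the least multiple of $\gamma_i$ that is at least $b_i+\gamma_i$. Since $B_i/\gamma_i=O(1)$, all the $B_i$ can be guessed in $2^{O(L)}$ ways.

Now define a linear system in variables $x_{ao}\ge0$ and $w_t\ge0$. The options $o$ of agent $a$ are:

- being a single, with size 1 and deadline $d_a$, if $d_a$ exists;
- a block with size $(1+\varepsilon)M_a(t)$ and deadline $t$, for each $t>t^*$ with $v_a(t)>0$;
- any token that satisfies $a$;
- a *waiver*, which leaves $a$ unsatisfied.

Every agent must have total mass at least 1. Each token has total mass at most 1, and the waiver has total mass at most $k$. Finally, for every $t$,
$$\sum_{\substack{\text{single and block options}\\ \text{with deadline}\ \le t}}\mathrm{size}_{ao}\,x_{ao}+\sum_{t'\le t}w_{t'}\le\kappa(t), \tag{8}$$
where
$$\kappa(t)=t-(\text{load of }\mathcal M\text{ at }t)-\frac{3k}{\varepsilon}\,\mathbf 1_{\{t>t^*\}} .$$
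Let $\mathcal W$ be the projection of this system onto $w$.

**Lemma 9.** *The polytope $\mathcal W$ is admissible and contains $(1+6\varepsilon)\sum_{i\text{ late}}B_ie_{t_i}$.*

*Proof.* Give the exceptional agents waivers and all other agents their benchmark options. For $t\le t^*$, inequality (8) follows from feasibility of the benchmark.

For $t>t^*$, let $i$ be the last level with $t_i\le t$. Up to this level, $\mathcal M$, the late regular blocks and the numbers $b_j$ add up to at most $W_1+\dots+W_i$. This is the reason for counting long blocks twice. By (1), replacing each $b_j$ by $B_j$ adds at most $5\varepsilon\rho_i$. Also $3k/\varepsilon\le\varepsilon\rho_i$. Everything except the singles therefore needs at most
$$(1+6\varepsilon)(1-85\varepsilon)\rho_i+\varepsilon\rho_i\le\rho_i ,$$
and Lemma 7(d) gives (8).

Property 1 of admissibility is immediate. For property 2, take the dual of the LP defining $\varphi(\nu)$. It has a non-negative variable $\mu_a$ for each agent, and a non-negative price for each token and for the waiver. Let $p_t$ be the sum of the multipliers of (8) at times $t,\dots,m$. The dual constraints are
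$$p_1\ge\dots\ge p_m\ge0,\qquad p_t\ge\nu_t,\qquad \mu_a\le\mathrm{size}_{ao}\,p_o .$$
Here $p_o$ is the price of the deadline, token or waiver used by option $o$, and the last two have size 1.

Each constraint compares two quantities with positive coefficients, or is a sign constraint. Hence the coordinatewise maximum and minimum of optimal dual solutions for $\nu$ and $\nu'$ are feasible for $\nu\vee\nu'$ and $\nu\wedge\nu'$, respectively. The dual objective is linear and does not depend on $\nu$, so (3) follows. ∎

Apply Theorem 8 and guess a listed vector with $\theta_i\le t_i$ for all late $i$. Replace each $\theta_i$ by $\max\{\theta_i,t^*+1\}$. This preserves both $\theta_i\le t_i$ and membership in $\mathcal W$. The blocks $(B_i,\theta_i)$ form the *reserve* $R$.

### 6.2 Serving all but a few agents

**Lemma 10.** *In polynomial time one can give each agent outside a set $U$, with $|U|\le2k$, a single request with deadline $d_a$, a token, or a block with deadline after $t^*$, so that these agents are satisfied. No token is used twice. The singles, the blocks after $t^*$ and $R$ together have load at most $\kappa(t)$ at every $t$.*

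*Proof.* Solve the system with $w=\sum_iB_ie_{\theta_i}$, and scale down so that each agent has mass exactly 1. Let $Y(t)\le m$ be the fractional load of the block options, without the factor $1+\varepsilon$.

Let $s_1$ be the first time with $Y\ge1$. Let $s_{j+1}$ be the first time with $Y\ge(1+\varepsilon)Y(s_j)$, as long as there is one. This defines at most $L$ times.

The block options before $s_1$, or all of them if $s_1$ does not exist, have total mass less than 1. Move this mass to the waiver. Replace every other block option by the agent's block at the latest $s_j$ not after its deadline. Block sizes do not increase, and the new fractional load at $t$ is at most $(1+\varepsilon)Y(t)$. So (8) now holds with the true block sizes.

Apply Lemma 6. Treat being a single as one option, ordered by increasing $d_a$. Treat each $s_j$ as one option, ordered by non-increasing block size. Let $U$ consist of the agents with waivers and the first agent assigned to each $s_j$. Then $|U|\le k+1+L\le2k$, and no token is used twice.

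The remaining blocks have at most their fractional load, and the singles exceed theirs by less than 1. All loads and all $\kappa(t)$ are integers, so the claimed bound holds. ∎

We call this the *base plan*, and write $H$ for its set of token holders.

### 6.3 A small completion exists

Consider the following general situation. A feasible multiset $P$ contains the requests of a set $A$ of singles, and some disjoint unowned blocks called *chunks*. A set $D$ of other agents has no requests.

A *completion* removes the requests of a set $Q\subseteq A$ and satisfies every agent in $D\cup Q$ with new requests and chunks. Each chunk is used at most once, and the resulting multiset must be feasible. The *size* of the completion is $|D|+|Q|$, plus the number of new requests, plus the total number of chunks.

In our case $P$ consists of the base singles, the base blocks after $t^*$, and $R$. We take $D=U\cup H$.

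**Lemma 11.** *One can list polynomially many ways of cutting $R$ into $O(\log m)$ chunks, one of which admits a completion of size $O(\log m)$.*

*Proof.* We first combine the base plan with the benchmark, and then divide the reserve.

*Seats.* A *front request* is a request outside $\mathcal M$ with deadline at most $t^*$. In each of the two plans, the front requests have load at most $\kappa(t)$ for $t\le t^*$. Loads are non-decreasing, so they are also at most
$$\bar\kappa(t)=\min_{t\le t'\le t^*}\kappa(t').$$
Create $\bar\kappa(t)-\bar\kappa(t-1)$ *seats* at each time $t\le t^*$, where $\bar\kappa(0)=0$. In each plan, assign the front requests to distinct seats no later than their deadlines.

Call seats and tokens *resources*. In the base plan every agent has at most one resource. In the benchmark the same is true of the non-exceptional agents, and the exceptional agents have at most $k$ resources in total.

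*The combined plan.* Let $S$ be the smallest set containing $U$ with the following property: if a benchmark resource of an agent in $S$ belongs to $b$ in the base plan, then $b\in S$. Give the agents of $S$ their benchmark requests and the other agents their base requests.

Within $S$, the late requests of exceptional agents and the late long blocks are drawn from $R$. This is possible because $B_i\ge b_i$ and $\theta_i\le t_i$. All agents are satisfied. No resource is used twice, so the load bound holds for every $t\le t^*$.

Let $S_0$ be the set of non-exceptional agents in $S$ that have no benchmark resource. These are singles with $d_a>t^*$ and regular agents at late levels. The agents of $S$ have at most $|S|-|S_0|+k$ benchmark resources. At least $|S|-|U|$ of these are already used in the base plan, one by each agent of $S\setminus U$. Consequently
$$\#\{\text{newly occupied seats}\}+|S_0|\le|U|+k\le3k. \tag{9}$$
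An agent of $S_0$ has at most $1/\varepsilon$ requests outside $R$. So at any $t>t^*$, the load exceeds that of $P$ together with $\mathcal M$ by at most $3k/\varepsilon$. This amount was set aside in $\kappa$. The combined plan, including all of $R$, is therefore feasible.

*Counting the changes.* The set $S$ may be large, but an agent that is a single in both plans keeps its request. Let $Q$ consist of the base singles in $S$ that are not singles in the benchmark. Each of them is exceptional, has a benchmark token, or lies in $S_0$. Thus $|Q|\le\Lambda+4k$, and $|D|\le\Lambda+2k$.

Every new request belongs to $\mathcal M$, is an early exceptional request, belongs to an agent of $S_0$, or makes an agent of $D$ a single. There are $O(\log m)$ of them.

*Chunks.* By (9), at most $4k$ agents draw on the reserve. Consider real amounts $y_{ai}\ge0$ such that $\sum_ay_{ai}\le b_i$ for each late $i$, and such that $\sum_iy_{ai}v_a(\theta_i)$ is at least the value that $a$ needs from the reserve. This system is feasible and has at most $4k+L\le5k$ constraints besides non-negativity. A basic solution has at most $5k$ positive entries.

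Let $N_i$ be the number of positive entries at level $i$, or 1 if there are none. Then $N_i\le5k\le\gamma_i$ and $\sum_iN_i\le6k$, so the $N_i$ can be guessed in $2^{O(k)}$ ways.

Cut block $i$ of the reserve into as many chunks of size $\lfloor\gamma_i/N_i\rfloor$ as fit. This gives $O(N_i)$ chunks. Rounding each positive $y_{ai}$ up to a whole number of chunks uses at most $b_i+\gamma_i\le B_i$ requests. Hence the chunks suffice. ∎

### 6.4 Finding a completion

The last ingredient is proved in the Appendix.

**Lemma 12.** *If a completion of size at most $K$ exists, then a completion can be found deterministically in time $2^{O(K)}$ times a polynomial in the input size.*

The whole procedure is as follows.

> **Algorithm 1: Reserve, round and complete**
>
> 1. Guess $h$, $t^*$, $\mathcal M$, the tokens and the sizes $B_i$.
> 2. List the candidate reserves by Theorem 8.
> 3. For each reserve, compute a base plan by Lemma 10.
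> 4. For each division into chunks from Lemma 11, apply Lemma 12 with $K=O(\log m)$.
> 5. Return any feasible plan found that satisfies all agents.

*Proof of Theorem 3.* There are polynomially many guesses, and each step takes $2^{O(\log m)}$ times polynomial time. If the targets are attainable, Theorem 8 and Lemmas 7 and 9–12 show that some run succeeds. It gives every agent at least $\alpha\ge1/2-\delta$ times its target.

For the max-min objective, scale the utilities to integers and use binary search on a common integer target. The algorithm succeeds for every target up to $u_F$. The search therefore ends with a successful target of at least $u_F$. ∎

## 7 Limited supply

Limited types are handled by ignoring the slots in which even their whole supply would be worth little.

*Proof of Theorem 4.* Put $\beta=1/(c+2)$. For each limited type $j$ of agent $a$, replace $u_j(t)$ by 0 whenever $u_j(t)<\beta\tau_a/n_j$. The utilities remain non-increasing, and in any schedule the agent loses at most $\beta\tau_a$ per limited type.

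Now make all supplies unlimited. The targets $(1-c\beta)\tau_a=2\beta\tau_a$ are attainable. By Theorem 3 with accuracy $\delta/2$, we can give every agent slots of modified value at least $(1-\delta)\beta\tau_a$.

Each agent fills its slots of positive modified value with a type attaining that value, as long as the supply lasts. If no supply runs out, the agent obtains the full modified value. If type $j$ runs out, its $n_j$ jobs already earn at least $\beta\tau_a$. Binary search gives the max-min statement as before. ∎

## 8 Conclusions

A common ranking of the slots makes additive max-min allocation approximable within $1/2-\delta$ in polynomial time. This gives constant ratios for fair scheduling of equal-length jobs with any number of agents, provided that each agent has boundedly many limited job types. The results apply to uniform parallel machines. By rescaling, they also apply to normalized criteria of Kalai–Smorodinsky type when the normalizing factors are given.

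The degree of the polynomial is large and depends on $\delta$, so the algorithm is not intended for practical use. We have not determined the best polynomial-time ratio for unlimited supply, which lies between $1/2-\delta$ and $2/3$ unless P = NP. We also leave open whether a polynomial-time ratio independent of $c$ is possible. Jobs in limited supply can make different slots complementary, whereas our auction relies on the substitutes property (3).

## Appendix

### Proof of Lemma 12

> *If a completion of size at most $K$ exists, then a completion can be found deterministically in time $2^{O(K)}$ times a polynomial in the input size.*

Let $s(t)\ge0$ be $t$ minus the load of $P$ at $t$. A *segment* of height $\ell\ge1$ is a maximal interval of slots on which $s\ge\ell$. Segments of different heights count as different. Slot $t$ lies in exactly $s(t)$ segments, and there are at most $m^2$ segments.

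Given $Q$ and the new requests, let $f(t)$ be the load of the new requests at $t$ minus the number of $b\in Q$ with $d_b\le t$. Put $f(0)=0$. The resulting multiset is feasible exactly when $f\le s$.

A *certificate* assigns to each new request, with deadline $t$, one of the following:

1. an agent $b\in Q$ with $d_b\le t$;
2. an agent $b\in Q$ and a segment containing both $t$ and $d_b-1$;
3. a segment containing both $t$ and $m$.

No agent or segment may be used twice. We claim that a certificate exists if and only if $f\le s$.

Suppose a certificate is given, and fix a time $t'$. Each new request with deadline at most $t'$ either has an agent with $d_b\le t'$ or has a segment containing $t'$. Hence $f(t')\le s(t')$.

Conversely, let $f\le s$. For each segment of height $\ell$ on which $f\ge\ell$ somewhere, let $x$ and $y$ be its first and last slots with $f\ge\ell$. Then
$$f(x-1)<\ell\le f(x),\qquad\text{and}\qquad f(y+1)<\ell\le f(y)\ \text{ if } y<m .$$
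Segments with the same $x$ have different heights, so there are at most $f(x)-f(x-1)$ of them. Each can therefore be given its own request with deadline $x$. In the same way, each segment with $y<m$ can be given its own agent of $Q$ with $d_b=y+1$. These are assignments of kinds 2 and 3.

Deleting the requests and agents just used lowers $f(t)$ by the number of intervals $[x,y]$ containing $t$. This number is at least $f(t)$, so afterwards $f\le0$. The remaining requests can then be matched, in order of deadlines, by assignments of kind 1. This proves the claim.

*A forest.* Take a completion of size at most $K$ and a certificate for it. Make $b$ a child of $a$ if $b$ is assigned to a request of $a$. Every agent has at most one parent, and the agents of $D$ have none. Undo the changes for all agents of $Q$ that are not descendants of $D$. What remains is a certified completion whose agents form a forest rooted in $D$.

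*Coloring.* The certificate uses at most $K$ objects among the agents of $A$ and the segments. In time $2^{O(K)}$ times a polynomial, one can construct a family of $K$-colorings of all these objects such that every set of at most $K$ objects is colored injectively by some member (Alon et al., 1995). We try every coloring $\chi$ in the family.

For each set $C$ of colors and chunks, define the following by induction on $|C|$.

- Agent $b\in A$ is *releasable with $C$* if $\chi(b)\in C$ and $V_b(C\setminus\{\chi(b)\})\ge\alpha$.
- Deadline $t$ is *obtainable with $C$* if some $b$ releasable with $C$ has $d_b\le t$. It is also obtainable if some segment $I\ni t$ with $\chi(I)\in C$ contains $m$, or contains $d_b-1$ for some $b$ releasable with $C\setminus\{\chi(I)\}$.
- For $a\in A\cup D$, the number $V_a(C)$ is the maximum of 0 and the following values:
  - $v_a(t)+V_a(C\setminus C')$, where $t$ is obtainable with a non-empty $C'\subseteq C$;
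  - $v_a(Z)+V_a(C\setminus\{Z\})$, where $Z\in C$ is a chunk and $v_a(Z)$ is its value to $a$.

A further subset dynamic program looks for disjoint sets $C_a$, $a\in D$, with $V_a(C_a)\ge\alpha$. All of this takes $2^{O(K)}$ times polynomial time.

If such sets are found, unwinding the recursion uses each color and each chunk at most once. It therefore uses each agent and segment at most once, and yields a certified completion. Conversely, if $\chi$ is injective on the objects of the forest above, induction from the leaves shows that such sets exist. ∎

### Proof of Theorem 5

> *Achieving a ratio above $2/3$ is NP-hard, even with unlimited supply and utilities in $\{0,1,2,3\}$.*

We reduce from NUMERICAL MATCHING WITH TARGET SUMS, which is NP-complete (Garey and Johnson, 1979). Given positive integers $x_i,y_i,z_i$ for $i\in[r]$ with $\sum x_i+\sum y_i=\sum z_i$, it asks whether the $x$'s and $y$'s can be paired so that the pair sums are $z_1,\dots,z_r$.

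Let $T$ exceed all these numbers. Create an agent for each triple $(i,j,l)$ with $x_i+y_j=z_l$. Let $N_l$ be the number of agents with third index $l$. We may assume $N_l\ge1$.

Create one slot of weight $2T+x_i$ for each $i$, one of weight $3T+y_j$ for each $j$, and $N_l-1$ of weight $5T+z_l$ for each $l$. Order the slots by non-increasing weight. The utility of a slot for agent $(i,j,l)$ is the number of the thresholds
$$2T+x_i,\qquad 3T+y_j,\qquad 5T+z_l$$
that its weight reaches. This is non-increasing in time.

A bundle of utility at least 3 contains a slot of utility 3, or a slot of utility 2 and another of positive utility, or three slots of utility 1. Its weight is therefore at least $5T+z_l$. Equality requires either one slot of exactly this weight, or two slots of weights $2T+x_i$ and $3T+y_j$.

The total weight of the slots is $\sum_lN_l(5T+z_l)$. So if $u_F\ge3$, all slots are used and equality holds for every agent. For each number $z$, the agents with $z_l=z$ outnumber the slots of weight $5T+z$ by the multiplicity of $z$ among the targets. These remaining agents receive pairs of slots, and the pairs solve the matching instance.

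Conversely, given a solution, assign its pairs to the corresponding $r$ agents and give every other agent a slot of weight $5T+z_l$. Then $u_F\ge3$. Since utilities are integers, $u_F\le2$ when there is no solution. ∎
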